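# Capital allocation in copula-based aggregation trees

Claude

*Autonomous unpublished manuscript*

### Rate-optimal tree design when the conditional independence assumption is false

## Abstract

An aggregation tree model determines the distribution of the total loss, but not the capital allocated to each risk. The usual remedy is a conditional independence assumption, which the true distribution need not satisfy. We show that a suitable tree makes the resulting allocation error small, whatever the true dependence.

We consider $d$ risks with average variance at most one, and exactly calibrated trees whose copulas have dimension at most $m\le d/2$. Errors are measured for allocation weights that are Lipschitz in the average loss, and are averaged over the risks. If the risks are added to a running sum in random order, the expected error is at most $5d^{-1/2}$ for every joint distribution. No tree has a better worst-case order, even if it is chosen with full knowledge of the distribution.

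We also determine the optimal order of two stronger guarantees, in which the worst case is taken separately for each risk. It is $(md)^{-1/4}$ if one tree must serve all distributions with a given covariance matrix. It is $m^{-1/2}$ if all mildly tree dependent distributions are admitted.

## 1 Introduction

Can capital be allocated with a model whose joint distribution is wrong? Users of hierarchical risk aggregation face this question routinely. They arrange the risks $X_1,\dots,X_d$ as the leaves of a tree and join sub-portfolios by low-dimensional copulas. If the margins and copulas are correct, so is the distribution of the total $S=X_1+\dots+X_d$.

An allocation such as $E[X_i\mid S>\mathrm{VaR}_\alpha(S)]$, however, needs the joint distribution of $X_i$ and $S$, and the model leaves this open. The distributions that fit the model are called *mildly tree dependent*. A conditional independence assumption selects one of them, the *tree dependent* distribution, and allocations are computed from it.

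**Example 1.1.** An insurer has three lines with $d/3$ risks each. Every risk in line $a$ equals $F_a$, where $(F_1,F_2,F_3)$ is Gaussian with standard margins and correlations $\rho_{12}=0.6$, $\rho_{23}=0.4$, $\rho_{13}=0$. The true expected shortfall shares of the lines are 32%, 40% and 28%.

Suppose the most dependent risks are joined first. The tree then forms the three lines, joins lines 1 and 2, and adds line 3. Since $(F_1,F_2)$ is exchangeable, the tree dependent distribution gives the shares 36%, 36% and 28%, however large $d$ is.

Suppose instead that the insurer shuffles the risks and adds them one at a time to a running sum. This also takes $d-1$ bivariate copulas. By Theorem 3.1 below, the three shares are now correct up to an expected error $O(d^{-1/2})$.

Arbenz, Hummel and Mainik [1] formalized the model and proved that the tree dependent distribution exists and is unique. Their reordering method was analysed by Mainik [9], and recursive reordering was recently applied to market and credit portfolios in [13]. Bruneton [3] studied how the shape of the tree affects diversification. Côté and Genest [4] proposed to select the tree by hierarchical clustering. Pacheco [10] gave an equivalent form of the conditional independence assumption that is easier to verify.

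The closest work is the thesis of Derendinger [5]. He showed that the tree dependent distribution changes with the tree, and concluded that it will rarely describe reality. He then asked whether tree design can narrow the space of mildly tree dependent distributions. On the evidence of small Gaussian trees, he recommended grouping strongly correlated risks. To our knowledge, no earlier result shows that a tree of low-dimensional copulas can allocate accurately under arbitrary dependence.

We answer three questions about trees with copulas of dimension at most $m\le d/2$. The errors refer to Lipschitz weights and to risks with average variance at most one, and they are averaged over the risks. In the last two rows the worst case is taken risk by risk.

| How small can the allocation error be made | Optimal order |
|---|---|
| for the tree dependent distribution, if the tree is random or may depend on the true distribution? | $d^{-1/2}$ |
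| for the tree dependent distribution, if one tree must serve all true distributions with a given covariance matrix? | $(md)^{-1/4}$ |
| for all mildly tree dependent distributions? | $m^{-1/2}$ |

The same shape, a running sum, attains all three orders. For the first and third questions we also find the worst-case order for every individual shape. It is the mean $\ell^2$-length of the paths from the root in the first case, and their mean $\ell^1$-length, truncated at one, in the third.

Several ideas in the proofs are classical. Replacing an assumption by randomization goes back to Fisher [6]. The martingale structure of sampling without replacement was used by Serfling [11]; what we add is that it survives the passage to the tree dependent distribution. The lower bound in Chapter 4 uses slowly turning projections, as in [8], and hides information in low-order digits, as in [12].

**Organisation of the paper.** Chapter 2 sets up the model and states the main theorem. Chapters 3, 4 and 5 treat the three questions in turn. Chapter 6 concludes.

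## 2 Hierarchical risk aggregation and allocation

### 2.1 The calibrated model

Let $d\ge3$, and let $P$ be the true distribution of $(X_1,\dots,X_d)$. We write $\mathcal P$ for the class of distributions with $\frac1d\sum_i\operatorname{Var}(X_i)\le1$. The letter $c$ denotes positive absolute constants.

Let $\tau$ be a rooted tree with root $\varnothing$ and $d$ leaves, in which every branching node has at least two children. A *labelling* $\pi$ is a bijection from the leaves to $\{1,\dots,d\}$. For a node $I$, let $A_I$ be the set of labels below it, and put

$$n_I=|A_I|,\qquad S_I=\sum_{j\in A_I}X_j,\qquad M_I=S_I/n_I,\qquad M=M_\varnothing=S/d .$$

We call $n_I$ the size of $I$. Expectation over a uniformly random labelling is written $\mathbb E$.

Throughout, the margins and copulas of the model are those of $P$. In this situation the notions of [1] read as follows.

**Definition 2.1.** A distribution $Q$ is *mildly tree dependent* if, at every branching node, the sums $S_J$ of the children $J$ have the same joint distribution under $Q$ as under $P$. It is *tree dependent* if, in addition, for every branching node $I$ the risks in $A_I$ are conditionally independent of the other risks given $S_I$.

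By [1] there is exactly one tree dependent distribution. We denote it by $P^{td}$.

Whenever a leaf $L$ is fixed, $i=\pi(L)$ is its label and $\varnothing=J_0,J_1,\dots,J_r$ are its ancestors, so that $J_r$ is its parent. Definition 2.1 gives two facts.

* **(F1)** Under every mildly tree dependent $Q$, each consecutive pair in the sequence $M_{J_0},\dots,M_{J_r},X_i$ has its true distribution.
* **(F2)** Under $P^{td}$ this sequence is a Markov chain.

With $E_k=E_P[\,\cdot\mid M_{J_k}]$, it follows that

$$E_{P^{td}}[f(X_i)w(M)]=E_P\big[f(X_i)\,E_r\cdots E_1w(M)\big].\tag{2.1}$$

### 2.2 The allocation error

A weighted allocation [7] charges $E[X_iw(M)]$ to risk $i$. An affine $w$ gives the covariance principle, and a multiple of an indicator gives expected shortfall. A contract paying $f(X_i)$ is charged $E[f(X_i)w(M)]$.

**Definition 2.2.** The *allocation error* of a mildly tree dependent $Q$ at risk $i$ is

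$$\varepsilon_i(Q|P)=\sup_{f,w}\big|E_Q[f(X_i)w(M)]-E_P[f(X_i)w(M)]\big|,$$

where $E_Pf(X_i)^2\le1$ and $w$ is 1-Lipschitz.

Indicator weights are treated in Section 3.2. Adding constants to the risks does not change $\varepsilon_i$, so we take the risks centred unless stated otherwise. Write $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

By (F1), $f(X_i)w(M_{J_r})$ has the same mean under $P$ and $Q$. Hence

$$\varepsilon_i(Q|P)\le\|M_{J_r}-M\|_P+\|M_{J_r}-M\|_Q .\tag{2.2}$$

We may assume $w(0)=0$, so also $\varepsilon_i(Q|P)\le2\|M\|_P\le2$ for $P\in\mathcal P$.

### 2.3 Path lengths and combs

For a leaf $L$, put $\ell_k=(1/n_{J_k}-1/n_{J_{k-1}})^{1/2}$ for $1\le k\le r$. We call $\ell_k$ the length of the edge above $J_k$, and note that $\ell_k<1/\sqrt2$. Define

$$\lambda_2(L)=\Big(\sum_k\ell_k^2\Big)^{1/2}=\Big(\frac1{n_{J_r}}-\frac1d\Big)^{1/2},\qquad \lambda_1(L)=\min\Big\{1,\sum_k\ell_k\Big\}\ge\lambda_2(L).$$

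Let $\Lambda_2(\tau)$ and $\Lambda_1(\tau)$ be the averages of these numbers over the leaves.

The *$m$-comb* is the tree whose branching nodes form a single path, with sizes $d,\ d-(m-1),\ d-2(m-1),\dots$, ending at a size between $2$ and $m$. It adds $m-1$ risks at a time to a running sum. Let $\mathcal T_m$ be the class of trees with $d$ leaves and at most $m$ children per node.

**Proposition 2.3.** *Let $2\le m\le d/2$. The $m$-comb satisfies $\Lambda_2\le2d^{-1/2}$ and $\Lambda_1\le(m-1)^{-1/2}$. Every $\tau\in\mathcal T_m$ has at least $d/4$ leaves whose parent has size at most $3d/4$, and it satisfies*

$$\Lambda_2\ge\frac1{7\sqrt d},\qquad\Lambda_1\ge\frac1{8\sqrt m}.$$

*Proof.* In the comb, the parent of the $j$-th lowest leaf has size at least $j$. Thus $d\Lambda_2\le\sum_{j\le d}j^{-1/2}\le2\sqrt d$. Also $d\Lambda_1\le\sum_kn_{J_k}\ell_k$. This sum has at most $d/(m-1)$ terms, each at most $\sqrt{m-1}$.

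Now let $\tau\in\mathcal T_m$. The nodes of size greater than $3d/4$ form a path. The lowest has at most $m\le d/2$ leaves as children, and fewer than $d/4$ leaves are attached to the others. This proves the count. Each remaining leaf has $\lambda_2\ge(3d)^{-1/2}$, which gives the bound on $\Lambda_2$.

For a branching node $I$, let $\psi(I)$ be the total length of the path from the root to $I$, truncated at one. Then

$$d\Lambda_1=\sum_Jn_J\big(\psi(J)-\psi(\text{parent of }J)\big),\tag{2.3}$$

where $J$ runs over the branching nodes other than the root. We sort the leaves by their parent $I$.

At most $4d\Lambda_1$ leaves have $\psi(I)>1/4$. At most $\sqrt{6m}\,d\Lambda_1$ leaves have $n_I<3m/2$, since each of them has $\lambda_2\ge(6m)^{-1/2}$.

Let $I$ be any other parent, with $a\le m$ leaves as children. The truncation is inactive at its branching children $J$, so their contribution to (2.3) is

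$$\sum_J\Big(\frac{n_J(n_I-n_J)}{n_I}\Big)^{1/2}\ge\Big(\frac{a(n_I-a)}{n_I}\Big)^{1/2}\ge\Big(\frac a3\Big)^{1/2}\ge\frac a{\sqrt{3m}} .$$

These parents therefore account for at most $\sqrt{3m}\,d\Lambda_1$ leaves. Altogether $1\le(4+\sqrt{6m}+\sqrt{3m})\Lambda_1\le8\sqrt m\,\Lambda_1$. ∎

### 2.4 The main result

Let $\mathcal P(\Sigma)$ be the class of distributions with covariance matrix $\Sigma$. Let $\Sigma^*$ have unit diagonal and all other entries $1/2$.

**Theorem 2.4.** *Let $2\le m\le d/2$.*

**(a)** *For every $P\in\mathcal P$, the randomly labelled $m$-comb satisfies*

$$\mathbb E\,\frac1d\sum_i\varepsilon_i(P^{td}|P)\le5\,d^{-1/2}.$$

*There is a $P\in\mathcal P$ for which this average is at least $c\,d^{-1/2}$ for every tree in $\mathcal T_m$ and every labelling.*

**(b)** *For every covariance matrix $\Sigma$ with trace at most $d$, some labelling of the $m$-comb satisfies*

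$$\frac1d\sum_i\sup_{P\in\mathcal P(\Sigma)}\varepsilon_i(P^{td}|P)\le8\,(md)^{-1/4}.$$

*For $\Sigma=\Sigma^*$ this average is at least $c\,(md)^{-1/4}$ for every tree in $\mathcal T_m$ and every labelling.*

**(c)** *For every $P\in\mathcal P$, the randomly labelled $m$-comb satisfies*

$$\mathbb E\,\frac1d\sum_i\sup_{Q}\varepsilon_i(Q|P)\le4\,m^{-1/2},$$

*where $Q$ runs over the mildly tree dependent distributions. For $P=\mathcal N(0,\Sigma^*)$ this average is at least $c\,m^{-1/2}$ for every tree in $\mathcal T_m$ and every labelling.*

## 3 Randomized trees

### 3.1 The error of a given tree shape

**Theorem 3.1.** *Let $\tau$ be any tree.*

1. *For every $P\in\mathcal P$ and every leaf $L$,*
$$\big(\mathbb E\,\varepsilon_{\pi(L)}(P^{td}|P)^2\big)^{1/2}\le\tfrac52\lambda_2(L).$$
2. *There is an exchangeable $P\in\mathcal P$, not depending on $\tau$, such that $\varepsilon_{\pi(L)}(P^{td}|P)\ge c\lambda_2(L)$ for every labelling and every leaf.*
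3. *For every fixed labelling there is a Gaussian $P\in\mathcal P$ with*
$$\frac1d\sum_i\big|\operatorname{Cov}_{P^{td}}(X_i,M)-\operatorname{Cov}_P(X_i,M)\big|\ge c\Lambda_2(\tau).$$
*The same holds in expectation for every probability distribution on labellings.*

Parts 1 and 2 and Proposition 2.3 give Theorem 2.4(a). By part 1 and the Cauchy–Schwarz inequality, every 1-Lipschitz $w$ satisfies

$$\mathbb E\,\frac1d\sum_i\big|E_{P^{td}}[X_iw(M)]-E_P[X_iw(M)]\big|\le\tfrac52\Lambda_2(\tau).$$

Allocations are additive, so this controls the capital allocated to all sub-portfolios at once, including those that cut across the tree. Part 3 shows that the bound has the right order already for the covariance principle.

The difficulty in part 1 is the last term of (2.2). The model knows only consecutive pairs along the path, and the small steps between them could add up to a large drift. The following result rules this out. It does not require centred risks.

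**Auxiliary result 1.** *Draw $\pi$ uniformly, and then draw the risks either from $P$ or from the distribution $P^{td}$ belonging to $\pi$. In both cases $M_{J_0},\dots,M_{J_r}$ is a martingale, and for $j\le k$*

$$\mathbb E\,\|M_{J_k}-M_{J_j}\|^2=\sigma^2\Big(\frac1{n_{J_k}}-\frac1{n_{J_j}}\Big),\qquad\sigma^2=\frac1{d-1}\sum_{h=1}^dE_P(X_h-M)^2.\tag{3.1}$$

*If the risks take values in $[0,1]$, the conditional variance of the $k$-th increment is at most $\frac38\ell_k^2$.*

*Proof.* For $x\in\mathbb R^d$ and a set $A$ of at least two labels, let $\bar x_A$ be the mean of the $x_h$ with $h\in A$, and put $s_A^2(x)=(|A|-1)^{-1}\sum_{h\in A}(x_h-\bar x_A)^2$. Let $A'$ be a uniformly random subset of $A$ of a given size, at least two. Then $\bar x_{A'}$ has mean $\bar x_A$ and variance $(1/|A'|-1/|A|)s_A^2(x)$, and $s_{A'}^2(x)$ has mean $s_A^2(x)$.

Write $A_k=A_{J_k}$. Given $A_0,\dots,A_{k-1}$, the set $A_k$ is a uniform subset of $A_{k-1}$. Under $P$, the martingale property and (3.1) follow by conditioning on the risks.

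Now consider $P^{td}$. By (F1) and (F2), the distribution of $(M_{J_0},\dots,M_{J_{k-1}})$ given $\pi$ depends only on $A_0,\dots,A_{k-1}$. Therefore $A_k$ is still a uniform subset of $A_{k-1}$ given

$$\mathcal F_{k-1}=\sigma(A_0,\dots,A_{k-1},M_{J_0},\dots,M_{J_{k-1}}).$$

Given $\mathcal F_{k-1}$, with $M_{J_{k-1}}=y$, the next value can thus be generated as follows. Draw $x$ from $P$ conditioned on $\bar x_{A_{k-1}}=y$, draw $A_k$ independently, and return $\bar x_{A_k}$. The mean of this value is $y$, which proves the martingale property.

By (F1), each increment has the same second moment as under $P$. Martingale increments are orthogonal, so (3.1) follows.

Finally, $s_A^2(x)\le|A|/(4(|A|-1))\le3/8$ for $x\in[0,1]^d$ and $|A|\ge3$. This gives the last claim in both cases. ∎

*Proof of Theorem 3.1.*

**Step 1: the upper bound.** For centred risks and $P\in\mathcal P$ we have $\sigma^2\le d/(d-1)\le3/2$. By (2.2) and (3.1), the left side of part 1 is at most $2\sigma\lambda_2(L)\le\frac52\lambda_2(L)$.

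**Step 2: a distribution that defeats every labelling.** Let $F$ be uniform on $[0,2]$. Let $(\xi_1,\dots,\xi_d)$ be an independent, uniformly random 0–1 vector with $h=\lfloor d/2\rfloor$ ones. Put $X_j=F+\xi_j$. The variances are below one, and $X_i-M+h/d$ is an integer.

Fix a leaf, and write $n=n_{J_r}$ and $\lambda=\lambda_2(L)$. We may assume $n<d$. Put $j=\lceil1/(4\lambda)\rceil$ and $t=2\pi j$. Then $1/4\le j\lambda\le1$. Since $n\lambda\ge\sqrt{2/3}$, we also have $j\le\lceil n/3\rceil\le n/2$.

The number $H$ of ones in $A_{J_r}$ is hypergeometric, with variance

$$v=\frac{nh(d-h)(d-n)}{d^2(d-1)}\ge\frac{n^2\lambda^2}4 .$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [14]. Hence

$$\phi:=\big|Ee^{\mathrm itH/n}\big|\le e^{-2v\sin^2(\pi j/n)}\le e^{-2j^2\lambda^2}\le e^{-1/8}.$$

We have $M_{J_r}=F+H/n$. This variable lies in $[1,2]$ with probability $1/2$. Given any value in that interval, $\xi$ keeps its uniform distribution. Since $X_i\equiv M_{J_r}-H/n$ modulo one, $|E[e^{\mathrm itX_i}\mid M_{J_r}]|=\phi$ on this event.

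Under $P^{td}$, the variables $X_i$ and $M$ are conditionally independent given $M_{J_r}$. Therefore

$$E_{P^{td}}\cos\big(t(X_i-M+h/d)\big)\le\frac{1+\phi}2,$$

whereas the true value is $1$. The cosine is a sum of two products $f(X_i)w(M)$ with $|f|\le1$ and $w$ being $t$-Lipschitz. So $2t\,\varepsilon_i\ge(1-\phi)/2$, and $\varepsilon_i\ge(1-e^{-1/8})\lambda/(8\pi)$.

**Step 3: Gaussian risks.** Let $g_1,\dots,g_d$ be independent standard normals, and put $b_j=g_j-\bar g$. Given $b$, let $X_j=F+b_jG$ with independent standard normals $F$ and $G$. Then $M=F$ and $\operatorname{Cov}_P(X_i,M)=1$. Moreover $M_{J_k}=F+\eta_kG$, where $\eta_k$ is the mean of $b$ over $A_{J_k}$.

Conditional expectations are linear here, so (2.1) gives

$$\operatorname{Cov}_{P^{td}}(X_i,M)=u\,(1+a\zeta),\qquad a=\frac{\eta_r}{1+\eta_r^2},\quad\zeta=b_i-\eta_r,$$

where $u$ is a function of $\eta_0,\dots,\eta_r$.

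Now average over $b$. The variable $\zeta$ is centred normal with variance at least $1/2$, and it is independent of $\eta_0,\dots,\eta_r$. By symmetry of $\zeta$, and since $|a|\le1/2$,

$$E_\zeta|u(1+a\zeta)-1|\ge\max\{|u-1|,\ |ua|\,E|\zeta|\}\ge\tfrac12|a|\,E|\zeta| .$$

As $\eta_r\sim\mathcal N(0,\lambda_2(L)^2)$ and $\lambda_2(L)<1$, we have $E|a|\ge c\lambda_2(L)$.

The average covariance error thus has mean at least $c\Lambda_2$, also after averaging over any distribution of labellings. The average variance has mean at most $2$. For some $b$, the ratio of the first quantity to the second is therefore at least $c\Lambda_2/2$. Rescaling the risks gives part 3. ∎

For binary trees there is a simple criterion. Call a node whose two children are leaves a *cherry*.

**Corollary 3.2.** *A binary tree with $\chi$ cherries satisfies $\frac45\chi/d\le\Lambda_2\le2\sqrt{\chi/d}$. Hence, along a sequence of binary trees, the worst-case average error over $\mathcal P$ tends to zero if and only if $\chi/d\to0$. This holds both for random labellings and for the best labelling given $P$.*

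*Proof.* The $2\chi$ leaves of the cherries have $\lambda_2\ge6^{-1/2}$. The maximal branching nodes of size at most $k$ are disjoint, and each contains a cherry. So at most $\chi k$ leaves have a parent of size at most $k$, and the $j$-th smallest parent size is at least $j/\chi$. Summing over $j$ gives the upper bound. Now apply parts 1 and 2 of Theorem 3.1. ∎

### 3.2 Expected shortfall

Suppose $M$ has a density bounded by $\gamma$, and let $q$ be its $\alpha$-quantile. Put $K_i(Q)=E_Q[X_i\mid M>q]$.

**Proposition 3.3.** *For square integrable risks, every mildly tree dependent $Q$ satisfies*

$$|K_i(Q)-K_i(P)|\le\frac{3\operatorname{Var}(X_i)^{1/2}}{1-\alpha}\big(\gamma\,\varepsilon_i(Q|P)\big)^{1/3}.$$

*If the risks take values in $[0,1]$, then*

$$\mathbb E\,\frac1d\sum_i|K_i(P^{td})-K_i(P)|\le\frac{2\gamma\,\Lambda_2(\tau)}{1-\alpha}.$$

For a comb, the last bound is at most $4\gamma d^{-1/2}/(1-\alpha)$.

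*Proof.* For the first bound, centre $X_i$ and replace $\mathbf 1_{\{M>q\}}$ by $\min\{1,(M-q)^+/t\}$. Under both distributions, the difference has norm at most $\sqrt{\gamma t}$. So $(1-\alpha)|K_i(Q)-K_i(P)|\le\operatorname{Var}(X_i)^{1/2}(\varepsilon_i/t+2\sqrt{\gamma t})$. Minimize over $t$.

For the second bound, consider either experiment in Auxiliary result 1. Given $M$, the difference $M_{J_r}-M$ has mean zero and variance at most $v=\frac38\lambda_2(L)^2$. By Cantelli's inequality, exactly one of $M$ and $M_{J_r}$ exceeds $q$ with probability at most

$$\gamma\int_{\mathbb R}\frac{v}{v+s^2}\,ds=\pi\gamma\sqrt v\le2\gamma\lambda_2(L).$$

By (F1), $(X_i-\frac12)\mathbf 1_{\{M_{J_r}>q\}}$ has the same mean under $P$ and $P^{td}$. Replacing $M_{J_r}$ by $M$ costs at most $\gamma\lambda_2(L)$ in each experiment. ∎

## 4 Trees designed from the covariance matrix

Theorem 3.1 says that most orders are good for a given $P$. It does not certify the order that was actually drawn. We now show that the covariance matrix alone provides such a certificate, and that the price is a slower rate.

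### 4.1 A certificate for a given tree

**Theorem 4.1.** *Fix a labelled tree, a leaf and a square integrable $P$. For any $y_1,\dots,y_r\in L^2(P)$ and $y_0=M$,*

$$\varepsilon_i(P^{td}|P)\le2\sum_{k=1}^r\|y_k-y_{k-1}\|_P+\Big(\sum_{k=1}^r\|y_k-M_{J_k}\|_P^2\Big)^{1/2}.\tag{4.1}$$

If the $y_k$ are linear combinations of the centred risks, the right side depends only on their covariance matrix.

*Proof.* Let $w$ be 1-Lipschitz. Put $G_k=w(y_k)$, $H_0=w(M)$ and $H_k=E_kH_{k-1}$. Write $a_k=\|y_k-y_{k-1}\|$ and $\delta_k=\|y_k-M_{J_k}\|$.

The operator $E_k$ is an orthogonal projection that fixes $w(M_{J_k})$, so $\|G_k-E_kG_k\|\le\delta_k$. Pythagoras' theorem gives

$$\|H_k-G_k\|^2=\|E_k(H_{k-1}-G_k)\|^2+\|G_k-E_kG_k\|^2\le\big(\|H_{k-1}-G_{k-1}\|+a_k\big)^2+\delta_k^2 .$$

By induction, $\|H_k-G_k\|\le\sum_{j\le k}a_j+(\sum_{j\le k}\delta_j^2)^{1/2}$. Also $\|G_r-H_0\|\le\sum_ja_j$. By (2.1), the error for the weight $w$ is at most $\|H_r-H_0\|$. ∎

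*Proof of the upper bound in Theorem 2.4(b).* Let $J_0,J_1,\dots$ be the branching nodes of the $m$-comb, with sizes $n_k=d-kb$, where $b=m-1$. Put $T=\lceil\sqrt{d/b}\,\rceil$. We take $y_k=M_{J_{k'}}$, where $k'$ is the largest multiple of $T$ not exceeding $k$. We then average (4.1) over the leaves and over the labellings, using (3.1) under $P$.

The first sum has nonzero terms only when $T$ divides $k$. Such a term has mean at most $\sigma\sqrt{Tb}/n_k$, and it occurs for $n_k$ leaves. There are at most $d/(Tb)$ such indices. So the first sum averages at most $\sigma/\sqrt{Tb}$.

In the second sum, $\mathbb E\|y_k-M_{J_k}\|^2=\sigma^2(1/n_k-1/n_{k'})\le\sigma^2T\ell_k^2$. Its square root therefore averages at most $\sigma\sqrt T\Lambda_2\le2\sigma\sqrt{T/d}$.

The total is at most $(2+2\sqrt2)\sigma(bd)^{-1/4}\le8(md)^{-1/4}$. Some labelling does at least as well as the mean, and its bound holds for all $P\in\mathcal P(\Sigma)$. ∎

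By Markov's inequality, at least half of all labellings have a certificate within twice this bound. One can therefore draw orders until the certificate is met.

### 4.2 The rate cannot be improved

From now on let $X_j=F+\xi_j$, where $F,\xi_1,\dots,\xi_d$ are independent standard normals. The covariance matrix is $2\Sigma^*$, and the factor 2 affects only constants. We regard centred Gaussian variables as vectors, with the covariance as inner product.

Along any path, the vectors

$$M,\quad M_{J_1}-M_{J_0},\ \dots,\ M_{J_r}-M_{J_{r-1}},\quad X_i-M_{J_r}\tag{4.2}$$

are orthogonal. Their squared norms are $1+1/d,\ \ell_1^2,\dots,\ell_r^2$ and $1-1/n_{J_r}\ge1/2$. In particular, $1\le\|M_{J_k}\|^2\le3/2$.

We need three auxiliary results. The first lets each partial sum carry extra information without changing the covariance matrix.

**Auxiliary result 2.** *Fix a leaf. Let $\mathcal H$ be a finite-dimensional space of centred, jointly Gaussian variables that contains the $X_j$. For $1\le k\le r$, let $\Pi_k$ be the orthogonal projection onto a subspace $V_k\subset\mathcal H$ that contains $M_{J_k}$. Then $\langle X_i,\Pi_r\cdots\Pi_1M\rangle$ is a limit of values $\operatorname{Cov}_{P^{td}}(X_i,M)$ with $P\in\mathcal P(2\Sigma^*)$.*

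*Proof.* Choose finite $\sigma$-fields $\mathcal G_k^N$ that increase to $\sigma(V_k)$ as $N\to\infty$. Perturb the values of $E[S_{J_k}\mid\mathcal G_k^N]$ by at most $1/N$, so that they differ on different atoms. The resulting variable $S_k^N$ generates $\mathcal G_k^N$, and $D_k=S_k^N-S_{J_k}\to0$ in $L^2$.

For $1\le k<r$, add $D_k-D_{k+1}$ to one risk in $A_{J_k}\setminus A_{J_{k+1}}$. Add $D_r$ to one risk in $A_{J_r}$, and centre all risks. The new vector $X^N$ tends to $X$ in $L^2$, and its sum over $A_{J_k}$ generates $\mathcal G_k^N$.

The contractions $E[\,\cdot\mid\mathcal G_k^N]$ converge strongly to $E[\,\cdot\mid\sigma(V_k)]$, which acts on $\mathcal H$ as $\Pi_k$. By (2.1), the tree dependent covariance for $X^N$ converges to $\langle X_i,\Pi_r\cdots\Pi_1M\rangle$.

It remains to correct the covariance matrix $\Sigma^N$ of $X^N$. Fix $\delta\in(0,1)$. The matrix $\Sigma'=(2\Sigma^*-(1-\delta)\Sigma^N)/\delta$ tends to $2\Sigma^*$, so it is positive definite for large $N$. The mixture

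$$P=(1-\delta)\,\mathrm{Law}(X^N)+\delta\,\mathcal N(0,\Sigma')$$

belongs to $\mathcal P(2\Sigma^*)$.

For $k\ge1$, the variable $M_{J_k}$ takes finitely many values in the first component and is continuous in the second. It therefore reveals the component, and (2.1) splits into two terms with weights $1-\delta$ and $\delta$. The second term stays bounded as $N\to\infty$, by a constant independent of $\delta$. Let $N\to\infty$ and then $\delta\to0$. ∎

The second result uses this freedom to accumulate an error. Along $s$ steps of length $\ell$ it produces $\ell s^{3/4}$, where a martingale would produce $\ell s^{1/2}$.

**Auxiliary result 3.** *Suppose the ancestors of a leaf include nodes $I_0,\dots,I_s$, with $s\ge1$, such that $1/n_{I_k}-1/n_{I_{k-1}}\ge\ell^2>0$ for all $k$. Then*

$$\sup_{P\in\mathcal P(2\Sigma^*)}\big|\operatorname{Cov}_{P^{td}}(X_i,M)-\operatorname{Cov}_P(X_i,M)\big|\ge c\min\{1,\ell s^{3/4}\}.$$

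*Proof.* Let $T$ be the largest integer with $k^*:=T^2+T-1\le s$. Then $T\ge\max\{1,\sqrt{s/5}\}$. Decreasing $\ell$ if necessary, we may assume that $x:=\ell T^{3/2}\le1/2$. It suffices to produce an error of at least $cx$.

**Step 1: equal steps.** Let $z_*$ be the unit vector along $X_i-M_{J_r}$. After adjoining independent Gaussian variables, we can write

$$M_{I_k}-M_{I_{k-1}}=\ell z_k+u_k\quad(1\le k\le s),\qquad u_0=M_{I_0}-M .$$

Here $z_1,\dots,z_{s+T}$ are unit vectors, and $M$, $z_*$, the $z_k$ and the $u_k$ are mutually orthogonal. To obtain $z_k$ for $k\le s$, mix the normalized increment with a new independent variable so that its inner product with the increment is $\ell$. For $k>s$, take a new independent variable.

Let $U$ be the span of the $u_k$, and put $Y_k=M+\ell(z_1+\dots+z_k)$. Then $M_{I_k}\in Y_k+U$ and $\|M\|^2\le\|Y_k\|^2\le3/2$.

**Step 2: slowly turning subspaces.** Fix a sign. For $T\le k\le k^*$, put

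$$v_k=\frac{\ell T(T+1)}{2\|M\|^2}\,M-\sum_j(T-|j-k|)^+z_j\pm T^{3/2}z_* .$$

The coefficient of $M$ is chosen so that $v_k\perp Y_k$. The norm $\nu=\|v_k\|$ does not depend on $k$, and $T^3\le\nu^2\le3T^3$. Moreover $\|v_k-v_{k-1}\|^2=2T$.

Put $e_k=v_k/\nu$ and $g=\ell T/\nu$, so that $x/\sqrt3\le gT^2\le x$. Then

$$\langle e_{k-1},e_k\rangle=1-\frac T{\nu^2}\ge1-\frac1{T^2},\qquad\langle Y_{k-1},e_k\rangle=g,\qquad\langle e_{k-1},Y_k\rangle=-\frac{T-1}Tg .$$

At the node $I_k$, for $T\le k\le k^*$, use the subspace $\operatorname{span}(Y_k,e_k)\oplus U$. At all other ancestors use the whole space. The product of the projections maps $M$ to $H_{k^*}$, where $H_{T-1}=M$ and $H_k$ is the projection of $H_{k-1}$ onto $\operatorname{span}(Y_k,e_k)$.

**Step 3: growth of the error.** Write $H_k=a_kY_k/\|Y_k\|^2+\rho_ke_k$. Then $a_T=\|M\|^2$ and $\rho_T=g(T+1)/2$. For $k>T$,

$$\rho_k=\Big(1-\frac T{\nu^2}\Big)\rho_{k-1}+\frac{g\,a_{k-1}}{\|Y_{k-1}\|^2},\qquad a_k=a_{k-1}-\frac{T-1}Tg\,\rho_{k-1}.$$

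Induction over $T\le k\le k^*$ gives

$$0\le\rho_k\le gk\le2x,\qquad\|M\|^2\ge a_k\ge1-2xgT^2\ge\tfrac12 .$$

Consequently $\rho_k\ge(1-T^{-2})\rho_{k-1}+g/3$. Since $\rho_T\ge g$, Bernoulli's inequality yields

$$\rho_{k^*}\ge\frac g3\sum_{j=0}^{T^2-1}(1-T^{-2})^j\ge\frac{gT^2}6\ge\frac x{6\sqrt3}.$$

The numbers $a_k$ and $\rho_k$ do not depend on the chosen sign. The two signs therefore give values of $\langle X_i,H_{k^*}\rangle$ that differ by

$$2\rho_{k^*}\frac{T^{3/2}}\nu\langle X_i,z_*\rangle\ge\frac x{13}.$$

One of them differs from $\langle X_i,M\rangle$ by at least $x/26$. Auxiliary result 2 completes the proof. ∎

The third result shows that no tree avoids such paths.

**Auxiliary result 4.** *Let $2\le m\le d/2$ and $\tau\in\mathcal T_m$. At least $d/8$ leaves satisfy the hypothesis of Auxiliary result 3 with $\ell s^{3/4}\ge c(md)^{-1/4}$.*

*Proof.* For $D=d,d/2,d/4,\dots$, consider the branching nodes with size in $(D/2,D]$. Each has at most one child in the same class. The class thus splits into paths whose top nodes have disjoint label sets. There are fewer than $2d/D$ such paths.

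On each path, mark the top node $I_0$. Then mark, recursively, the first node $I_k$ of size at most $n_{I_{k-1}}-m$. The marks cut the path into segments, each beginning at a mark. Fewer than $2m$ leaves are attached to a segment: at most $m$ to its last node, and fewer than $m$ to the others.

Put $\delta=1/160$ and $s_D=\lfloor\delta(D/m)(D/d)^{1/3}\rfloor$. Discard the leaves attached to the first $s_D$ segments of each path. Their total number is at most

$$\sum_D\frac{2d}D\,2ms_D\le4\delta d\sum_{j\ge0}2^{-j/3}\le\frac d8 .$$

By Proposition 2.3, at least $d/8$ of the remaining leaves have a parent of size $n\le3d/4$. Take such a leaf, with $n\in(D/2,D]$.

If $s_D\ge1$, its ancestors include $I_0,\dots,I_{s_D}$, and we may take $\ell=\sqrt m/D$. Then $\ell s_D^{3/4}\ge(\delta/2)^{3/4}(md)^{-1/4}$.

If $s_D=0$, then $D<\delta^{-3/4}m^{3/4}d^{1/4}\le\delta^{-3/4}\sqrt{md}$. We use only the root and the parent, with $s=1$ and $\ell^2=1/n-1/d\ge1/(4D)$. ∎

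*Proof of the lower bound in Theorem 2.4(b).* Combine Auxiliary results 3 and 4, divide the risks by $\sqrt2$, and take $f$ and $w$ to be the identity. ∎

**Remark 4.2.** The distributions in Auxiliary result 2 are deliberately irregular. They determine what can be guaranteed from second moments alone. Smoother classes may allow a better rate.

## 5 Allocation under mild tree dependence

Without conditional independence, (F2) is lost. The steps along a path can then all point the same way.

**Theorem 5.1.** *Let $\tau$ be any tree and $L$ a leaf.*

1. *For every $P\in\mathcal P$ we have $\mathbb E\sup_Q\varepsilon_{\pi(L)}(Q|P)\le\frac52\lambda_1(L)$, where $Q$ runs over the mildly tree dependent distributions.*
2. *For $P=\mathcal N(0,\Sigma^*)$ and every labelling, there is a mildly tree dependent $Q$ under which $(X_i,M)$ is Gaussian and*
$$|\operatorname{Cov}_Q(X_i,M)-\operatorname{Cov}_P(X_i,M)|\ge c\lambda_1(L).$$

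Together with Proposition 2.3, this proves Theorem 2.4(c).

*Proof.*

**Step 1: the upper bound.** By (2.2), (F1) and the triangle inequality,

$$\sup_Q\varepsilon_i(Q|P)\le2\min\Big\{1,\sum_k\|M_{J_k}-M_{J_{k-1}}\|_P\Big\}.$$

Part 1 follows from (3.1) and Jensen's inequality.

**Step 2: laying the path in a plane.** We again use $X_j=F+\xi_j$. Let $\theta_k$ be the angle between $M_{J_{k-1}}$ and $M_{J_k}$, and let $\beta$ be the angle between $M_{J_r}$ and $X_i$. By (4.2),

$$\sqrt{2/3}\,\ell_k\le\theta_k\le\pi/4,\qquad\sin\beta\ge1/2 .$$

Put $\varphi_0=0$. Let $\varphi_k=\varphi_{k-1}+\theta_k$ if $\varphi_{k-1}\le\pi/2$, and $\varphi_k=\varphi_{k-1}-\theta_k$ otherwise. Then either $\varphi_r=\sum_k\theta_k\le\pi/2$, or $\varphi_r$ lies within $\pi/4$ of $\pi/2$. In both cases $\sin\varphi_r\ge\lambda_1(L)/2$.

In the plane spanned by two independent standard normals, let $Y_k$ have norm $\|M_{J_k}\|$ and polar angle $\varphi_k$. Let $Z^\pm$ have norm $\sqrt2$ and polar angle $\varphi_r\pm\beta$. For either sign, the consecutive pairs in $Y_0,\dots,Y_r,Z^\pm$ have the same distributions as those in $M_{J_0},\dots,M_{J_r},X_i$. Furthermore,

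$$\langle Z^--Z^+,Y_0\rangle=2\sqrt2\,\|M\|\sin\varphi_r\sin\beta\ge\lambda_1(L)/\sqrt2 .$$

So for one sign the covariance of the endpoints differs from its true value by at least $c\lambda_1(L)$.

**Step 3: completing the tree.** Assign these variables to $M_{J_0},\dots,M_{J_r},X_i$. At each $J_k$, draw the sums of the remaining children from their true conditional distribution, given $S_{J_k}$ and the sum of the child on the path. At every other branching node $I$, working downwards, draw the children from their true conditional distribution given $S_I$.

By induction, the children of every branching node add up to their parent and have their true joint distribution. The resulting $Q$ is mildly tree dependent. Dividing the risks by $\sqrt2$ gives part 2. ∎

Since $(X_i,M)$ is Gaussian in part 2, the error carries over to the expected shortfall allocation, with a constant depending on $\alpha$.

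## 6 Conclusion

With bivariate copulas, no tree design makes the average range of allocations over the mildly tree dependent distributions shrink to zero, even for equicorrelated Gaussian risks. Design can nevertheless make the tree dependent distribution allocate accurately. For every distribution in $\mathcal P$, a running sum in random order has an expected average error of order at most $d^{-1/2}$. A fixed order can be certified from the covariance matrix at the rate $d^{-1/4}$. Both rates are optimal in the worst case. Grouping the most dependent risks first has no such guarantee, as Example 1.1 shows.

The results have three limits.

* They assume exact calibration, so estimation and simulation errors are not included.
* They concern each risk together with the total. They control the capital allocated to a sub-portfolio, but not its stand-alone distribution.
* The bounds are informative when the average loss fluctuates on a larger scale than the error, as it does under a systematic factor. For nearly independent risks, the average loss is itself of order $d^{-1/2}$, and the bounds give no relative accuracy.
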